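# The exponents for which a polynomial over a power of an affine function is pseudoconvex

Claude

*Autonomous unpublished manuscript*

**Summary.** We fix a nonconstant affine function $\ell$ and a polynomial $P$ which is not a function of $\ell$ alone, and we ask for which real $p$ the ratio $P/\ell^p$ is pseudoconvex on the halfspace $\ell>0$. For quadratic $P$ the answer is one of the four sets $\emptyset$, $\{0,1\}$, $\{1,2\}$, $[0,2]$. For cubic $P$, if a noninteger exponent works, then so do $1$ and $2$. For each even $d\ge4$, in contrast, every finite union of points and compact intervals in $[0,d]$ is the answer for some real polynomial of degree $d$ in sufficiently many variables, and no other closed set occurs. For quasiconvexity we determine all the possible sets in every degree $d\ge4$. Already for quartics, the number of intervals can be exponential in the dimension, and deciding whether some exponent works is $\Sigma_2^p$-hard.

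**Keywords** Pseudoconvexity, Fractional programming, Charnes–Cooper transformation, Computational complexity.

**AMS Math. Subj. Class.** 90C32, 26B25, 90C26, 68Q17

## 1 Introduction

A pseudoconvex function is minimized at each of its critical points, and much work in fractional programming is devoted to recognizing this property from the data (see [3, 5]). A basic model is

$$f_p(x)=\frac{P(x)}{\ell(x)^p},\qquad \ell(x)=b^Tx+b_0>0, \tag{1}$$

where $P$ is a polynomial. Quadratic numerators have been studied one exponent at a time: $p=1$ in [4, 7] and $p=2$ in [8]. For $p=3$ and a quadratic form $P$, Carosi and Martein [9] use the Charnes–Cooper transformation to find a canonical form, in which $P$ depends on $\ell$ alone.

These results suggest reversing the question. *Given the numerator, which exponents make (1) pseudoconvex, and which subsets of the real line arise in this way?* As far as we know, this has not been asked before. We leave aside numerators depending on $\ell$ alone, for which the problem is one-dimensional.

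For quadratic numerators we show that exactly four sets occur. For cubic numerators, if some exponent works then an integer one does. Our main result is that no such rule survives in degree four: any finite union of points and compact intervals in $[0,4]$ can be prescribed exactly. For instance, there is a quartic in six variables for which (1) is pseudoconvex if and only if $p=\sqrt2$. The same holds with $[0,d]$ in every even degree $d\ge4$, and elementary necessary conditions exclude all other closed sets.

The closest earlier work in higher degree concerns the recognition of a single given function. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] prove that deciding convexity, quasiconvexity or pseudoconvexity of a quartic on $\mathbb R^n$ is strongly NP-hard. Deciding convexity is also strongly NP-hard for cubics on a box [1] and for signomials with given exponents [15]. We borrow from [2] the idea of adding a biquadratic form to a convex form which dominates its mixed second derivatives. There, it is enough to know whether negative curvature occurs. Here we must locate it and determine exactly which exponents it excludes. As a consequence we obtain hardness at the second level of the polynomial hierarchy for the choice of the exponent.

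## 2 Preliminary results and notations

We assume $n\ge2$ and $b\ne0$, and we use the following conventions.

- $S=\{x\in\mathbb R^n:\ell(x)>0\}$. In this section and in Section 3.1 we take affine coordinates $x=(t,y)$ with $\ell=t$.
- $P$ has degree at most $d$, and $P_d$ is its homogeneous part of degree $d$, possibly zero.
- $P$ is *nondegenerate* if it is not a function of $\ell$ alone.
- A single point counts as a compact interval, and a finite union may be empty.

**Definition 1.** *The sets $E(P)$ and $Q(P)$ consist of the real numbers $p$ for which $f_p$ is, respectively, pseudoconvex and quasiconvex on $S$.*

Here $f$ is pseudoconvex if $\nabla f(x)^T(x'-x)\ge0$ implies $f(x')\ge f(x)$, and quasiconvex if its sublevel sets are convex. We use these known facts.

- Both properties can be checked on lines. Pseudoconvexity implies quasiconvexity, so $E(P)\subseteq Q(P)$. A differentiable convex function divided by a positive affine one is pseudoconvex [3].
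- Quasiconvexity is preserved by affine substitutions and pointwise limits. A strict local minimum of a quasiconvex function is global [3].
- A differentiable quasiconvex function on an open convex set is pseudoconvex if and only if all its critical points are global minima [12].
- A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components [13].

Call a line *transversal* if $\ell$ is not constant on it. Such a line has the form $(t,\alpha+t\beta)$ with $\alpha,\beta\in\mathbb R^{n-1}$. If $\varphi(t)=P(t,\alpha+t\beta)$, the derivative of $\varphi(t)/t^p$ has the sign of $g(t)=t\varphi'(t)-p\varphi(t)$. By continuity, quasiconvexity need only be checked on transversal lines. Hence

$$p\notin Q(P)\iff g(t_1)>0>g(t_2)\ \text{ for some }\alpha,\beta\text{ and }0<t_1<t_2. \tag{2}$$

Up to affine changes of coordinates, the Charnes–Cooper transformation [10] is the involution $(t,y)\mapsto(1/t,y/t)$ of $S$. It maps segments diffeomorphically onto segments, so it preserves pseudoconvexity and quasiconvexity (see [6, 9]). Put $P^*(t,y)=t^dP(1/t,y/t)$. This polynomial has degree at most $d$ and is nondegenerate when $P$ is. We have

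$$E(P^*)=d-E(P),\qquad Q(P^*)=d-Q(P),\qquad P^*(0,y)=P_d(1,y). \tag{3}$$

**Lemma 1.** *Let $\gamma\neq0$ and let $k\ge1$ be an integer. If $\gamma r^k/t^p$ is quasiconvex for $t>0$, $r\in\mathbb R$, then $0\le p\le k$. If $k$ is odd, then $p\in\{0,k\}$.*

*Proof.* For even $k$, the restriction to $t=1$ gives $\gamma>0$. The set $\{|r|\le t^{p/k}\}$ is then convex, so $t^{p/k}$ is concave. For odd $k$ we may assume $\gamma>0$. Both sets $\{r\le\pm t^{p/k}\}$ are convex, so $t^{p/k}$ is affine. ∎

**Lemma 2.** *Let $P$ be nondegenerate and $p\in Q(P)$.*

*i) If $p$ is positive and not an odd integer, then $P(0,y)\ge0$ for all $y$.*

*ii) If $d-p$ is positive and not an odd integer, then $P_d(1,y)\ge0$ for all $y$.*

*Proof.* By (3) it suffices to prove i). Suppose that $P(0,\cdot)$ takes a negative value.

If it also takes a positive value, then on some line $P(0,\bar y+r\bar v)=\gamma r^k+O(r^{k+1})$ with $\gamma\ne0$ and $k$ odd. The function $P(0,y)/t^p=\lim_{s\downarrow0}s^pf_p(st,y)$ is quasiconvex. Therefore so is
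$$\gamma r^k/t^p=\lim_{s\downarrow0}s^{-k}P(0,\bar y+sr\bar v)/t^p,$$
which contradicts Lemma 1.

Otherwise $P(0,y)<0$ for a dense set of $y$, and for these $y$ we have $f_p(t,y)\to-\infty$ as $t\downarrow0$. The closure $\bar L$ of any sublevel set $L$ then contains the hyperplane $t=0$. Being closed and convex, $\bar L$ is invariant under translations in $y$, and so is $L=\bar L\cap S$. Thus $P$ depends on $t$ alone, a contradiction. ∎

The next theorem collects necessary conditions valid in every degree.

**Theorem 1.** *Let $P$ be nondegenerate, of degree at most $d$, in $n$ variables.*

*i) $Q(P)\subseteq[0,d]$. If $d$ is odd, $Q(P)$ is contained in one of $[0,d-1]$, $[1,d]$, $\{0,d\}$.*

*ii) $Q(P)$ is a union of at most $(4d+5)^{2n+5}$ compact intervals.*

*iii) Either $E(P)=\emptyset$, or $\operatorname{int}Q(P)\subseteq E(P)\subseteq Q(P)$.*

*Proof.* i) Let $k\ge1$ be the degree of $P$ in $y$. Choose $\bar y$ such that the coefficient $A(t)$ of $r^k$ in $P(t,r\bar y)$ is not the zero polynomial. Let $\gamma t^j$ be its leading term, so that $j+k\le d$. For $p\in Q(P)$ the functions
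$$\frac{A(t)r^k}{t^p}=\lim_{s\to\infty}s^{-k}f_p(t,sr\bar y),\qquad \frac{\gamma r^k}{t^{p-j}}=\lim_{s\to\infty}s^{p-j}\frac{A(st)r^k}{(st)^p}$$
are quasiconvex. Lemma 1 gives $Q(P)\subseteq[j,j+k]$. If $k<d$, this interval lies in $[0,d-1]$ or in $[1,d]$. If $k=d$ is odd, Lemma 1 gives $Q(P)\subseteq\{0,d\}$.

ii) By (2), $\mathbb R\setminus Q(P)$ is the projection of a set of points $(p,\alpha,\beta,t_1,t_2)\in\mathbb R^{2n+1}$ defined by four strict inequalities $g_i>0$ of degree at most $2d+1$. In particular it is open. Replacing each inequality by an equation $r_i^2g_i=1$ gives an algebraic subset of $\mathbb R^{2n+5}$ with the same projection. By [13] the projection has at most $(4d+5)^{2n+5}$ components. Together with i), this proves ii).

iii) Let $p_0\in Q(P)\setminus E(P)$. Then $f_{p_0}$ has a critical point $x_0=(t_0,y_0)$, and there is $x_1$ with $f_{p_0}(x_1)<f_{p_0}(x_0)$. We may take the line joining them to be transversal.

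If $P(x_0)=0$, then $\nabla P(x_0)=0$ and $P(x_1)<0$. So $x_0$ is a nonminimal critical point of every $f_p$, and $E(P)=\emptyset$.

Otherwise, let $\varphi$ be the restriction of $P$ to the line and put $\pi=t\varphi'/\varphi$. This rational function is nonconstant, because $\varphi/t^{p_0}$ is nonconstant, and $\pi(t_0)=p_0$. Near $t_0$ the derivative of $\varphi/t^p$ has the sign of $\varphi(t_0)(\pi-p)$. If $\varphi(t_0)\pi'\ge0$ near $t_0$, then $t_0$ is a strict local minimum of $\varphi/t^{p_0}$, hence a global one, which is false. So there are $t_i\to t_0$ with $\varphi(t_0)\pi'(t_i)<0$. By (2), $\pi(t_i)\notin Q(P)$. Therefore $p_0\notin\operatorname{int}Q(P)$. ∎

## 3 The exponent sets of polynomial fractional functions

### 3.1 Pseudoconvexity of the ratio between a quadratic or cubic function and a power of an affine one

For a quadratic numerator, two conditions settle all exponents at once:

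(A) $P$ is convex;

(B) $P\ge0$ on the hyperplane $\ell=0$.

Each amounts to the positive semidefiniteness of one matrix. For the individual exponents $1$ and $2$, characterizations were given earlier in [4, 7, 8].

**Theorem 2.** *Let $P$ be nondegenerate and of degree at most two. Then $E(P)=Q(P)$, and this set is*

*a) $[0,2]$ if both (A) and (B) hold;*

*b) $\{0,1\}$ if only (A) holds;*

*c) $\{1,2\}$ if only (B) holds;*

*d) empty if neither holds.*

*Proof.* On a transversal line $\varphi(t)=c_0+c_1t+c_2t^2$, with $c_0=P(0,\alpha)$ and $c_2=P_2(1,\beta)$. So (A) says that $c_2\ge0$ for all $\beta$, and (B) says that $c_0\ge0$ for all $\alpha$. Passing from $P$ to $P^*$ exchanges the two conditions.

By Theorem 1, $Q(P)\subseteq[0,2]$. By Lemma 2, $0\in Q(P)$ implies (A), $2\in Q(P)$ implies (B), and a noninteger element of $Q(P)$ implies both. If neither holds, we can choose $c_0,c_2<0$. Then $c_0/t+c_1+c_2t$ has a strict maximum, and $1\notin Q(P)$. So in each case $Q(P)$ is contained in the stated set.

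Conversely, (A) gives $0,1\in E(P)$. By (3), (B) then gives $1,2\in E(P)$. If both hold and $0\le p\le2$, the function
$$g(t)/t=-pc_0/t+(1-p)c_1+(2-p)c_2t$$
is nondecreasing, so $f_p$ is pseudoconvex on transversal lines. On the other lines it is convex by (A). ∎

*Example 1.* On the halfplane $t>0$, the numerators $y^2$, $y^2-1$, $y^2-t^2$ and $-y^2$ give cases a), b), c) and d), respectively.

**Theorem 3.** *Let $P$ be nondegenerate and of degree at most three. If $Q(P)$ contains a noninteger, then $P/\ell$ is convex on $S$ and $1,2\in E(P)$.*

*Proof.* On a transversal line $\varphi(t)/t=c_0/t+c_1+c_2t+c_3t^2$, where $c_0=P(0,\alpha)$ and $c_3=P_3(1,\beta)$. Both are nonnegative by Theorem 1 i) and Lemma 2. Thus $P/\ell$ is convex on transversal lines, and by continuity on $S$. Dividing once more by $\ell$ gives a pseudoconvex function. ∎

In particular, no nondegenerate numerator of degree at most three has $E(P)=\{\sqrt2\}$.

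### 3.2 Pseudoconvexity of the ratio between a polynomial of higher degree and a power of an affine function

We now show that from degree four on, in arbitrary dimension, Theorem 1 contains all the restrictions on $Q(P)$. We first describe the excluded exponents by means of two functions which do not depend on $p$.

Let $P>0$ on $S$. On $T=\{(x,v)\in S\times\mathbb R^n:b^Tv=\ell(x)\}$ define
$$\pi(x,v)=\frac{\nabla P(x)^Tv}{P(x)},\qquad \kappa(x,v)=\frac{v^T\nabla^2P(x)v}{P(x)}+\pi(x,v)-\pi(x,v)^2 .$$
The curve $(x+hv,(1+h)v)$, $h>-1$, lies in $T$. Along it, direct differentiation gives

$$\frac{d}{dh}\log f_p(x+hv)=\frac{\pi-p}{1+h},\qquad \frac{d\pi}{dh}=\frac{\kappa}{1+h}. \tag{4}$$

**Lemma 3.** *Let $P$ be nondegenerate, of degree at most $d$, and positive on $S$. Let $U_i$ be finitely many bounded, relatively open subsets of $T$ such that*

*a) every point of $T$ with $0\le\pi\le d$ and $\kappa\le0$ belongs to some $U_i$;*

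*b) each set $I_i=\pi(U_i\cap\{\kappa<0\})$ is an interval.*

*Then the $I_i$ are open and $E(P)=Q(P)=[0,d]\setminus\bigcup_iI_i$.*

*Proof.* If $\kappa(x,v)<0$, then by (4) $\pi$ decreases strictly through the value $p=\pi(x,v)$, and $f_p$ has a strict local maximum on the line. Thus each $I_i$ is open and disjoint from $Q(P)$. Also $Q(P)\subseteq[0,d]$ by Theorem 1.

Let $p\in[0,d]\setminus Q(P)$. By (2), on some line $\pi-p$ passes from positive to negative values. Since $\pi$ is a nonconstant rational function on this line, there is a crossing point with $\pi=p$ such that $\kappa<0$ at all nearby points of the curve, except possibly the point itself. The crossing point has $\kappa\le0$, so it lies in some $U_i$. As $U_i$ is open, $I_i$ contains numbers on both sides of $p$. Hence $p\in I_i$.

Finally, let $p\in Q(P)$ and let $x$ be a critical point of $f_p$. Then $\pi(x,v)=p$ on the whole affine space $\{v:b^Tv=\ell(x)\}$, which is unbounded because $n\ge2$. On this space the polynomial $\kappa(x,\cdot)$ is nonnegative, by the first paragraph. It is not identically zero, by a) and the boundedness of the $U_i$. So $\kappa(x,v)>0$ for a dense set of $v$. For these $v$, the point $x$ is a strict local minimum of $f_p$ on the line, hence a global minimum on the line. By continuity $x$ minimizes $f_p$ on $S$. Therefore $p\in E(P)$. ∎

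We also need a convex form which is flat in the $Y$-directions along $Y=0$. A double prime denotes the second derivative at $(X,Y)$ in a direction $(\dot X,\dot Y)$, and $\rho^2=|X|^2+|Y|^2$.

**Lemma 4.** *Let $d\ge4$ be even. There are $c,\delta>0$, depending only on $d$ and with $c=1$ for $d=4$, such that in all dimensions*
$$G(X,Y)=|X|^d+c|Y|^4\rho^{d-4}$$
*satisfies $G''\ge\delta W$. Here*
$$W=\rho^{d-4}\left(\mu^2|\dot X|^2+|Y|^2|\dot Y|^2\right),$$
*with $\mu=|X|$ if $d=4$ and $\mu=\rho$ if $d\ge6$.*

*Proof.* For even $m\ge2$ we have $(|X|^m)''\ge m|X|^{m-2}|\dot X|^2$. This settles $d=4$. For $d\ge6$ put $m=d-4$ and, by homogeneity, assume $\rho=1$. The product rule gives
$$\begin{aligned}(|Y|^4\rho^m)''&\ge4|Y|^2|\dot Y|^2+m|Y|^4|\dot X|^2-8m|X||Y|^3|\dot X||\dot Y|\\ &\ge2|Y|^2|\dot Y|^2+m|Y|^4(1-8m|X|^2)|\dot X|^2 .\end{aligned}$$
Therefore
$$G''\ge2c|Y|^2|\dot Y|^2+\left[d|X|^{d-2}+cm|Y|^4(1-8m|X|^2)\right]|\dot X|^2 .$$
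The bracket is at least $c/2$ when $|X|^2\le1/(16m)$. Otherwise it is at least $d(16m)^{1-d/2}-8cm^2$, which is positive for small $c$. ∎

#### A numerator with approximately prescribed gaps

Fix an even $d\ge4$. The data of the construction are an integer matrix $C$ with $k\ge1$ columns, an integer vector $e$, and two real linear forms $a^-,a^+$ on $\mathbb R\times\mathbb R^k$. Put
$$Z=\{z\in\{0,1\}^k:Cz=e\},\qquad a_z^\pm=a^\pm(1,z),$$
and assume $a_z^-<a_z^+$ for $z\in Z$. Each $z\in Z$ will exclude an interval of exponents close to $(a_z^-,a_z^+)$.

Let $\Gamma\ge2$ be an upper bound for the dimensions of $C$, for the absolute values of all entries and coefficients of $C,e,a^\pm$, and for the numbers $1/(a_z^+-a_z^-)$, $z\in Z$.

The variables are $x=(\tau,u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^k$, and $\ell=1+\tau$. For $\varepsilon>0$ set
$$\sigma=1+u/d,\qquad X=(\sigma,\varepsilon z),\qquad Y=\varepsilon^{-3}(\tau,\varepsilon u,w),$$
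$$B(\sigma,z;\tau,w)=|\sigma w-\tau z|^2+\sum_{i=1}^kz_i^2(w_i-\tau)^2+\sigma^2|Cw-\tau e|^2,$$
$$2q(\tau,u,w)=\big(u-a^-(\tau,w)\big)\big(u-a^+(\tau,w)\big)-u\tau+u^2/d,$$
and define

$$P=G(X,Y)+R,\qquad R=\varepsilon^{-2}\sigma^{d-4}B(\sigma,z;\tau,w)+\sigma^{d-2}q(\tau,u,w). \tag{5}$$

**Theorem 4.** *For each even $d\ge4$ there is a positive integer $N$, depending only on $d$, with the following property. If $0<\varepsilon\le\Gamma^{-N}$, then the polynomial (5) is positive, nondegenerate and of degree $d$, and*
$$E(P)=Q(P)=[0,d]\setminus\bigcup_{z\in Z}(\tilde a_z^-,\tilde a_z^+),\qquad|\tilde a_z^\pm-a_z^\pm|\le\Gamma^N\varepsilon .$$
*For fixed $C,e,\Gamma,\varepsilon$, the numbers $\tilde a_z^\pm$ depend continuously on the forms $a^\pm$, within the bounds imposed by $\Gamma$.*

*Proof.* In this proof the constants in $O(\cdot)$ are bounded by a power of $\Gamma$ whose exponent depends only on $d$. We take $\varepsilon$ below the reciprocal of such a power whenever needed. This happens finitely many times, which determines $N$.

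If $\sigma$ is regarded as an independent variable, (5) defines a form $F$ of degree $d$ in $(X,Y)$, and $P$ is its restriction to the hyperplane $\sigma-u/d=1$. The term $R=R(X;Y)$ has degree $d-2$ in $X$ and degree $2$ in $Y$. Its coefficients in these variables are $O(\varepsilon^2)$. Hence
$$|R|\le O(\varepsilon^2)|X|^{d-2}|Y|^2\le O(\varepsilon^2)\,G,$$
and $P>0$. For $\tau=u=0$ and $w=0$ we have $P=(1+\varepsilon^2|z|^2)^{d/2}$, so $P$ is nondegenerate and of degree $d$. We now verify the hypotheses of Lemma 3.

*Step 1: localization.* Let $(x,v)\in T$ satisfy $0\le\pi\le d$ and $\kappa\le0$. Write $v=(1+\tau,v_u,v_w,v_z)$. At the point $(\sigma,x)$ consider the direction
$$(\dot\sigma,\dot x)=(v_u/d,\,v)-\frac\pi d\,(\sigma,x),$$
and let $(\dot X,\dot Y)$ be the same direction in the coordinates $(X,Y)$. Euler's identities give
$$F''=v^T\nabla^2P\,v-\frac{d-1}d\pi^2P=\left(\kappa-\frac{\pi(d-\pi)}d\right)P\le0 .$$
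Moreover $\dot\tau=(1-\pi/d)(1+\tau)+\pi/d$ is positive and at least $\pi/d$. Since $\dot\sigma=\dot u/d-\pi/d$, we obtain

$$|\dot\sigma|\le|\dot u|/d+\dot\tau\le2|\dot Y|. \tag{6}$$

Split the second derivative of $R$ as
$$R''=R_{XX}[\dot X,\dot X]+2R_{XY}[\dot X,\dot Y]+2R(X;\dot Y).$$
The middle term is $O(\varepsilon^2)|X|^{d-3}|Y||\dot X||\dot Y|=O(\varepsilon^2)W$. If $d\ge6$, the first term is $O(\varepsilon^2)|X|^{d-4}|Y|^2|\dot X|^2=O(\varepsilon^2)W$. If $d=4$, it equals $2R(\dot X;Y)$, and $B\ge0$ together with (6) gives
$$2R(\dot X;Y)\ge2\dot\sigma^2q(\tau,u,w)\ge-O(\varepsilon^4)|Y|^2|\dot Y|^2 .$$
In both cases Lemma 4 and $F''\le0$ yield

$$\frac\delta2W+2\varepsilon^{-2}\sigma^{d-4}B(\sigma,z;\dot\tau,\dot w)\le-2\sigma^{d-2}q(\dot\tau,\dot u,\dot w). \tag{7}$$

Both terms on the left are nonnegative. If $\sigma=0$, then $u=-d$, so $Y\ne0$. As $\dot Y\ne0$, this gives $W>0$ and contradicts (7). Hence $\sigma\ne0$ and $q(\dot\tau,\dot u,\dot w)\le0$.

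Put $D=(\dot\tau^2+|\dot w|^2)^{1/2}$. Since $2q(\dot\tau,\dot u,\dot w)\ge\dot u^2-O(D^2)$, we have $\dot u=O(D)$, and the right side of (7) is $O(\sigma^{d-2}D^2)$. With $\hat z=z/\sigma$, the bound on $B$ in (7) gives

$$\dot w-\dot\tau\hat z=O(\varepsilon D),\qquad\hat z_i(\dot w_i-\dot\tau)=O(\varepsilon D),\qquad C\dot w-\dot\tau e=O(\varepsilon D). \tag{8}$$

It follows that

$$\dot w_i(\dot w_i-\dot\tau)=(\dot w_i-\dot\tau\hat z_i)(\dot w_i-\dot\tau)+\dot\tau\hat z_i(\dot w_i-\dot\tau)=O(\varepsilon D^2). \tag{9}$$

Summing the inequalities $\dot w_i^2-\dot\tau^2\le2\dot w_i(\dot w_i-\dot\tau)$, we get $D^2\le(k+1)\dot\tau^2+O(\varepsilon)D^2$. Thus $D=O(\dot\tau)$. Now (9) shows that $\dot w/\dot\tau=\bar z+O(\varepsilon)$ for some $\bar z\in\{0,1\}^k$. By (8), $\hat z=\bar z+O(\varepsilon)$ and $C\bar z-e=O(\varepsilon)$. The last vector is integral, so $\bar z\in Z$.

Next we use the bound $W=O(\sigma^{d-2}\dot\tau^2)$ from (7). Since $\rho\ge\mu\ge|\sigma|$ and $|\dot Y|\ge\varepsilon^{-3}\dot\tau$, it gives
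$$|\dot X|=O(\dot\tau),\qquad|Y|=O(\varepsilon^3|\sigma|).$$
In particular $u=O(\varepsilon^5|\sigma|)$, and $\sigma=1+u/d$ forces $\sigma=1+O(\varepsilon^5)$. Hence $\tau,w=O(\varepsilon^6)$ and $\dot\tau=1+O(\varepsilon^6)$. Recalling that $v=\dot x+(\pi/d)x$, we can write

$$Y=\varepsilon^3\eta,\quad z=\bar z+\varepsilon\zeta,\quad v_u=\theta,\quad v_w=\bar z+\varepsilon\omega,\quad v_z=\varepsilon^{-1}\xi, \tag{10}$$

where $\chi=(\theta,\eta,\zeta,\omega,\xi)=O(1)$.

Fix a radius $M=O(1)$, depending only on $\Gamma$ and $d$, which exceeds this bound on $|\chi|$ and all the numbers $|a_z^\pm|+1$. For each $\bar z\in Z$, the equations (10) define affine coordinates $\chi$ on $T$. For small $\varepsilon$ the whole ball $|\chi|\le M$ lies in $T$. Let $U_{\bar z}$ be its interior. We have proved condition a) of Lemma 3 for these sets.

*Step 2: the functions $\pi$ and $\kappa$ on $U_{\bar z}$.* Substitute (10) and write
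$$P(x+hv)=A_0+A_1h+A_2h^2+\cdots.$$
We expand the terms of (5) along this line. The sign $\equiv$ will mean that the coefficients of $1,h,h^2$ on the left are polynomials in $(\chi,\varepsilon)$ which reduce, at $\varepsilon=0$, to those on the right. This relation respects sums and products.

First, $X(h)\equiv(1+h\theta/d,\,h\xi)$, so
$$|X|^d\equiv1+\theta h+\left(\frac{d-1}{2d}\theta^2+\frac d2|\xi|^2\right)h^2 .$$

Second, $Y(h)=\varepsilon^3(\eta+h\varepsilon^{-6}\nu)$, where $\nu=(1+\tau,\varepsilon\theta,\bar z+\varepsilon\omega)$ reduces to $\nu_0=(1,0,\bar z)$ at $\varepsilon=0$. The coefficient of $h^j$ in $|Y|^{2i}$ is therefore $\varepsilon^{6(i-j)}$ times a polynomial. For $i\ge2$ and $j\le2$ no negative power occurs, and only $i=j=2$ survives at $\varepsilon=0$. Expanding $\rho^{d-4}$ by the binomial formula, we get
$$|Y|^4\rho^{d-4}\equiv\left(2|\nu_0|^2|\eta|^2+4(\nu_0^T\eta)^2\right)h^2 .$$

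Third, $B$ is a sum of squares of bilinear forms $L(\sigma,z;\tau,w)$ with $L(1,\bar z;1,\bar z)=0$. Along the line, $L=L_0+L_1h+L_2h^2$. Here $L_0$ is divisible by $\varepsilon^6$, $\varepsilon L_2$ is a polynomial, and
$$L_1=\varepsilon\big(L(0,\zeta;1,\bar z)+L(1,\bar z;0,\omega)\big)+\varepsilon^2\cdot(\text{a polynomial}).$$
Hence $\varepsilon^{-2}\sigma^{d-4}B\equiv\Phi h^2$, where
$$\Phi=|\omega-\zeta|^2+\sum_{\bar z_i=1}\omega_i^2+\sum_{\bar z_i=0}\zeta_i^2+|C\omega|^2\ge\tfrac13\left(|\zeta|^2+|\omega|^2\right).$$

Finally, $\sigma^{d-2}q\equiv q(1,\theta,\bar z)h^2$.

Thus $A_0,A_1,A_2$ are polynomials in $(\chi,\varepsilon)$. Their degrees are bounded in terms of $d$ and their coefficients are $O(1)$. We insert the four expansions in $\pi=A_1/A_0$ and $\kappa=2A_2/A_0+\pi-\pi^2$. By the choice of $q$ we obtain

$$\pi=\theta+O(\varepsilon),\qquad\kappa=(\theta-a_{\bar z}^-)(\theta-a_{\bar z}^+)+\Psi+O(\varepsilon), \tag{11}$$

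where
$$\Psi=d|\xi|^2+4c\left(|\nu_0|^2|\eta|^2+2(\nu_0^T\eta)^2\right)+2\Phi .$$
Since $A_0=1+O(\varepsilon)$, the errors in (11) are $O(\varepsilon)$ in the $C^2$ norm on the ball $|\chi|\le M$.

The form $\Psi$ is positive definite in $(\eta,\zeta,\omega,\xi)$, with a lower bound depending only on $d$. So for small $\varepsilon$ the function $\kappa$ is convex on the ball. The set $U_{\bar z}\cap\{\kappa<0\}$ is then convex, and its image $I_{\bar z}$ under $\pi$ is an interval. This is condition b), and Lemma 3 applies.

*Step 3: the endpoints.* If $\kappa<0$ at a point of $U_{\bar z}$, then (11) gives $(\theta-a_{\bar z}^-)(\theta-a_{\bar z}^+)\le O(\varepsilon)$. As $a_{\bar z}^+-a_{\bar z}^-\ge1/\Gamma$, both $\theta$ and $\pi$ are within $O(\varepsilon)$ of $[a_{\bar z}^-,a_{\bar z}^+]$.

Conversely, take $\eta,\zeta,\omega,\xi$ equal to zero and $\theta=a_{\bar z}^\pm\mp s$ with $0<s\le1/(2\Gamma)$. Then $\kappa\le-s/(2\Gamma)+O(\varepsilon)$, which is negative for a suitable $s=O(\varepsilon)$. So $I_{\bar z}$ is nonempty, and its endpoints satisfy $\tilde a_{\bar z}^\pm=a_{\bar z}^\pm+O(\varepsilon)$.

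It remains to prove continuity. The functions $\pi$ and $\kappa$ are jointly continuous in $\chi$ and $a^\pm$. By convexity, $\{|\chi|\le M,\ \kappa\le0\}$ is the closure of the nonempty set $\{|\chi|<M,\ \kappa<0\}$. Hence $\tilde a_{\bar z}^+$ is both the maximum of $\pi$ on the first set and its supremum on the second. The first description makes it upper semicontinuous in $a^\pm$, and the second makes it lower semicontinuous. The same argument applies to $\tilde a_{\bar z}^-$. ∎

#### Exactly prescribed exponents

We remove the error in the endpoints by a fixed point argument. This way of turning an approximate realization into an exact one is familiar from inverse spectral problems; compare [11].

**Theorem 5.** *Let $d\ge4$ be even and let $K\subseteq[0,d]$ be a union of $m\ge0$ disjoint compact intervals. There is a positive nondegenerate real polynomial $P$ of degree $d$ in $2m+4$ variables such that $E(P)=Q(P)=K$.*

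*Proof.* The set $(-1,d+1)\setminus K$ is a union of $k=m+1$ nonempty open intervals $(s_i^-,s_i^+)$. Let $s\in\mathbb R^{2k}$ be the vector of their endpoints. Choose $r>0$ smaller than a quarter of each length, and let $\Omega=\{a\in\mathbb R^{2k}:\|a-s\|_\infty\le r\}$.

Take $C=(1,\dots,1)$ and $e=1$, so that $Z$ consists of the $k$ unit vectors. To $a=(a_i^\pm)\in\Omega$ associate the forms $a^\pm(\tau,w)=\sum_ia_i^\pm w_i$. One value of $\Gamma$ serves for all $a\in\Omega$. For a fixed small $\varepsilon$, Theorem 4 gives a continuous map $a\mapsto\tilde a$ on $\Omega$ with $\|\tilde a-a\|_\infty\le r$.

The map $a\mapsto s+a-\tilde a$ therefore sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, at which $\tilde a=s$. The corresponding polynomial has $2k+2=2m+4$ variables and satisfies
$$E(P)=Q(P)=[0,d]\setminus\bigcup_i(s_i^-,s_i^+)=K.\qquad∎$$

Combining this with the necessary conditions, we obtain the characterization.

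**Theorem 6.** *Let $d\ge4$, and let $P$ range over the nondegenerate real polynomials of degree at most $d$ in any number of variables.*

*i) If $d$ is even, the closed sets of the form $E(P)$ are exactly the finite unions of compact intervals in $[0,d]$. These are also exactly the sets of the form $Q(P)$.*

*ii) If $d$ is odd, the sets of the form $Q(P)$ are exactly $\{0,d\}$ and the finite unions of compact intervals contained in $[0,d-1]$ or contained in $[1,d]$. Each of these unions is also of the form $E(P)$.*

*Proof.* By Theorem 1, every $Q(P)$ has the stated form. By Theorem 1 iii), a nonempty closed $E(P)$ differs from $Q(P)$ at most by isolated points, so it has that form too.

For even $d$ the converse is Theorem 5. For odd $d$, apply Theorem 5 in degree $d-1$, and note that multiplying $P$ by $\ell$ translates $E(P)$ and $Q(P)$ by $1$. Finally, on the halfplane $t>0$ the functions $y^d$ and $(y/t)^d$ are quasiconvex, so $Q(y^d)=\{0,d\}$ by Lemma 1. ∎

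*Example 2.* For every $p_0\in[0,4]$ there is a quartic in six variables for which $P/\ell^p$ is pseudoconvex only when $p=p_0$. There is also a quartic in eight variables for which $P/\ell$ and $P/\ell^3$ are pseudoconvex, while no other exponent gives even a quasiconvex function.

*Remark 1.* By Theorem 3, the bound $d\ge4$ cannot be lowered. We do not list all the exponent sets of cubics. Nor do we decide whether $E(P)$ can fail to be closed, or can equal $\{0,d\}$ for odd $d\ge5$. In any case, by Theorem 1, a nonempty $E(P)$ with $P$ nondegenerate differs from $Q(P)$ by at most finitely many endpoints.

### 3.3 The number of intervals and the choice of the exponent

In Theorem 5 each gap has its own pair of variables. Since $Z$ may be exponentially large, Theorem 4 allows far more gaps than variables.

**Theorem 7.** *Let $d\ge4$ and $n\ge4$. Among nondegenerate polynomials of degree at most $d$ in $n$ variables, the largest number of connected components of $E(P)$ is at least $2^{\lfloor n/2\rfloor-1}+1$ and at most $(4d+5)^{2n+5}$. For fixed $d$ it is therefore $2^{\Theta(n)}$.*

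*Proof.* The upper bound follows from Theorem 1 ii) and iii). For the lower bound, apply Theorem 4 in degree four with $k=\lfloor n/2\rfloor-1$, $C=0$ and $e=0$, so that $Z=\{0,1\}^k$. Put $\Delta=4/2^k$ and
$$a_z^\pm=\Delta\left(\sum_{i=1}^k2^{i-1}z_i+\frac12\pm\frac14\right).$$
Choose $\varepsilon$ so that the errors are less than $\Delta/4$. The $2^k$ excluded intervals are then nonempty and have disjoint closures in $(0,4)$. They leave $2^k+1$ components. If $n$ is odd, add a variable on which $P$ and $\ell$ do not depend. ∎

**Theorem 8.** *Given a quartic $P$ and an affine function $\ell$ with rational coefficients written in binary, it is $\Sigma_2^p$-hard to decide whether some real exponent makes (1) pseudoconvex on $S$. The same holds for quasiconvexity, and both statements remain true for positive nondegenerate $P$.*

*Proof.* The following problem is $\Sigma_2^p$-complete [14]: given a 3-CNF formula $\psi(z',z'')$, decide whether there is $z'\in\{0,1\}^m$ for which no $z''$ satisfies $\psi(z',z'')$.

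Write each literal as $z_i$ or $1-z_i$. A clause holds if and only if the sum of its three literals equals $1$ plus the sum of two new binary variables, for some values of these. This gives a system $Cz=e$ of polynomial size. The first $m$ coordinates of the points of $Z$ are exactly the vectors $z'$ which extend to a satisfying assignment.

Put $\Delta=4/2^m$ and $J(z')=\sum_{i=1}^m2^{i-1}z'_i$. The cells $[\Delta J(z'),\Delta(J(z')+1)]$ cover $[0,4]$. Apply Theorem 4 in degree four with
$$a_z^\pm=\Delta\left(J(z')+\frac12\pm\frac34\right).$$
We can take an integer $\Gamma\ge2^m$ of polynomial bit length, and $\varepsilon=\Gamma^{-N-2}$. The quartic (5) then has rational coefficients and is computed in polynomial time. The errors in the endpoints are at most $\Gamma^{-2}<\Delta/4$. So the interval excluded by $z\in Z$ contains the whole cell of $z'$, and it contains the midpoint of no other cell.

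If every $z'$ extends to a satisfying assignment, all cells are excluded and $E(P)=Q(P)=\emptyset$. If some $z'$ does not extend, the midpoint of its cell belongs to $E(P)=Q(P)$. ∎

*Remark 2.* Unless the polynomial hierarchy collapses, the existence of a suitable exponent for a quartic cannot be decided in polynomial time even with an NP oracle. The reduction uses exponentially large coefficients, so it does not give hardness in the strong sense. For a nondegenerate quadratic, by Theorem 2, the same question is answered by two semidefiniteness tests.
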